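# FITTING SQUARES THE QUANTILE: CALIBRATION OF RANK REWARDS UNDER LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Range-Calibrated GFlowNets use an exponential rank reward whose parameter λ aims the target at the best 1/λ of all candidates. We ask which quantile is delivered by the best policy that fails to represent this target. We study sequences of length n with additive scores, generated by policies with W memory states and fitted by the reverse Kullback–Leibler objective. One state suffices for every temperature target in this setting. For the rank reward, we prove a threshold at $W\asymp\sqrt{n/\log\lambda}$. Above it, samples lie at quantile $\lambda^{-1+o(1)}$, as declared. Below it, they lie at quantile $\lambda^{-2+o(1)}$, even with exact ranks and exact optimization. For fixed λ, we find the limiting top-quantile mass on both sides of the threshold. We then show that a Pareto rank reward removes the failure. For small q, its fitted policy places any prescribed mass on the top q, asymptotically and at every memory size.

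## 1 INTRODUCTION

A Generative Flow Network (GFlowNet) builds an object step by step and is trained to output it with probability proportional to a reward (Bengio et al., 2021). Range-Calibrated GFlowNets (RC-GFN; Anonymous, 2027) use the reward $e^{-\lambda u(x)}$, where $u(x)$ is the fraction of candidates scoring at least as well as $x$. Without ties, the target gives the top $q$ a mass of $(1-e^{-\lambda q})/(1-e^{-\lambda})$ on every landscape. A user receives samples from the fitted policy, however, and this leaves two issues.

**Issue 1. The calibration of an imperfect fit is unknown.** The RC-GFN analysis transfers calibration to the policy up to the total variation fitting error. The reported errors range from 0.331 to 0.865, so this guarantee says little. It leaves open whether a policy of limited capacity still finds the right quantile.

**Issue 2. Target calibration does not select a rank weighting.** Any function of rank gives a landscape-independent target mass. A stronger criterion is that the mass should also be independent of the capacity of the policy.

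We resolve both issues for additive sequence scores, measuring capacity by the memory that a policy keeps about its prefix. We make the following contributions.

- For fixed λ, we show that the RC-GFN formula holds with $W\gg\sqrt n$ memory states. With $W\ll\sqrt n$, a different explicit formula replaces it (Theorem 1).
- For growing λ, we show that limited memory squares the delivered quantile, and we locate the threshold at $\sqrt{n/\log\lambda}$ states (Theorem 2).
- We give a rank reward whose fitted top-quantile mass converges to the requested value for every $W$ (Theorem 3).
- We derive the limited-memory results from a short inequality for martingales carried by few states (Proposition 4).

## 2 RELATED WORK

### 2.1 RANK REWARDS AND MISSPECIFIED POLICIES

Exponential weighting of ranks maximizes win rate at a given divergence from a base distribution (Gui et al., 2024). Amini et al. (2025) fit the related best-of-N distribution by reverse KL. Yang et al. (2024) prove an asymptotic equivalence between best-of-N and temperature targets for additive rewards. These works do not determine the quantile reached by a restricted policy class.

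Reverse KL is known to avoid regions of low target weight (Minka, 2005). The closest work is Dymetman (2026), who shows how misspecification promotes collapse under binary rewards and illustrates it with bigram policies. For rank rewards, we obtain the exact exponent of the overconcentration and the memory needed to remove it.

Power-law rank weights appear in replay and retraining (Schaul et al., 2016; Tripp et al., 2020). Our choice of weight borrows the check loss of quantile regression and its intercept-shift argument (Koenker & Bassett, 1978). Margossian & Saul (2025) give a guarantee of a similar kind, in which misspecified variational inference recovers the mean of a symmetric target.

### 2.2 COUNTING WITH LIMITED MEMORY

Approximating the majority of $n$ random bits requires polynomially many states (Braverman et al., 2020). Braverman et al. (2021) show that detecting a coin bias of $n^{-c}$ needs polynomially many states when $c>1/3$ and only logarithmically many when $c<1/3$. The exponent $1/3$ in Proposition 4 is therefore already present in their work. We need a particular joint dependence on length and memory, which we prove directly. We also treat a policy that generates its own letters and can correct them by feedback, and we control exponentially unlikely scores.

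## 3 CALIBRATION OF FITTED POLICIES

### 3.1 PRELIMINARIES

Let $\mathcal X=\mathcal A^n$ for a finite alphabet $\mathcal A$. Let $\mu_0$ and $\mu$ be uniform on $\mathcal A$ and $\mathcal X$. The score is additive, with

$$R(x)=\sum_{t=1}^n r_t(x_t),\qquad \mathbb E_{\mu_0}r_t=0,\quad |r_t|\le B,\quad \sigma_t^2:=\mathbb E_{\mu_0}r_t^2\ge B^{-2},\quad \sum_t\sigma_t^2=n. \tag{1}$$

Limits are taken as $n\to\infty$ with $B$ fixed. The functions $r_t$ may depend on $n$, and ties are allowed. Since rewards use only ranks, the rank conclusions also hold for any strictly increasing function of $R$. Put

$$u(x)=\mu\{y:R(y)\ge R(x)\},\qquad T_q=\{x:u(x)\le q\}.$$

In the notation of RC-GFN, $u=1-\Phi$. A frozen reference of $m$ iid draws from $\mu$ gives the empirical version $\widehat u$.

A policy $P\in\Pi_W$ has a memory $s_t\in\{1,\dots,W\}$, with $s_0$ fixed. At step $t$ it draws $X_t\sim P_t(\cdot\mid s_{t-1})$. It then draws $s_t$ from a kernel depending on $(t,s_{t-1},X_t)$. Both rules are arbitrary, so knowledge of time and of the score function is free. We also write $P$ for the law of $X$. Every temperature target $P_\beta\propto e^{\beta R}$ belongs to $\Pi_1$.

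For a reward $e^{-c(x)}$, the training objective is

$$J(P)=\mathbb E_P\,c(X)+K(P),\qquad K(P)=\sum_t\mathbb E\,D_{\rm KL}\big(P_t(\cdot\mid s_{t-1})\,\|\,\mu_0\big). \tag{2}$$

With deterministic memory updates, $K(P)=D_{\rm KL}(P\|\mu)$. Then $J$ is the reverse KL to the target up to a constant, and its gradient is proportional to the expected on-policy trajectory balance gradient (Whitammer et al., 2023). With random updates, $J$ is the usual entropy-regularized objective, and convexity gives $K(P)\ge D_{\rm KL}(P\|\mu)$.

We call a sequence of policies $P\in\Pi_W$ **fitted** if $J(P)\le\inf_{\Pi_W}J+o(1)$.

### 3.2 SEMANTICS OF A FIXED λ

Let $c=\lambda u$, so that the target is $p^*\propto e^{-\lambda u}$. Write $Q$ for the standard normal upper tail.

**Theorem 1.** Fix $\lambda>0$ and $q\in(0,1)$, and let $P$ be fitted. Define $\theta>0$ by $\lambda=2\sqrt\pi\,\theta e^{\theta^2/4}$.

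(a) If $W/\sqrt n\to0$, then $R(X)/\sqrt n\Rightarrow\mathcal N(\theta,1)$ and $P(T_q)\to Q\big(Q^{-1}(q)-\theta\big)$.

(b) If $W/\sqrt n\to\infty$, then ${\rm TV}(P,p^*)\to0$ and $P(T_q)\to(1-e^{-\lambda q})/(1-e^{-\lambda})$.

Both limits are independent of the landscape. In case (a), the limiting median of $u(X)$ is $Q(\theta)$, which is asymptotic to $4\sqrt{2\pi\log\lambda}/\lambda^2$ for large λ.

### 3.3 THE SQUARED QUANTILE

**Theorem 2.** Let $c=\lambda u$, where $\lambda\to\infty$ and $\log\lambda=o(n)$, and let $P$ be fitted. Then

$$\frac{\log(1/u(X))}{\log\lambda}\to\gamma\quad\text{in probability},\qquad \frac{\inf_{\Pi_W}J}{\log\lambda}\to\gamma,$$

where

(a) $\gamma=2$ if $W\big/\sqrt{n/\log\lambda}\to0$;

(b) $\gamma=1$ if $W\big/\sqrt{n/\log\lambda}\to\infty$.

The exponent has a simple source. A policy with standardized score $\mathcal N(z,1)$ loses to a uniform candidate with probability about $e^{-z^2/4}$. The reward multiplies this probability by λ, so fitting drives it down to about $1/\lambda$. A typical sample then lies at quantile $e^{-z^2/2}\approx\lambda^{-2}$. The main work is to show that no use of limited memory can do better.

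Theorems 1 and 2 remain true when $\Pi_W$ is restricted to deterministic updates, because all comparison policies in their proofs have such updates.

### 3.4 PARETO RANK REWARD

To request mass $\alpha\in(0,1)$ on the top $q$, use the reward

$$e^{-c(x)}=\min\big\{1,\,(q/u(x))^{a}\big\},\qquad a=\frac1{1-\alpha}. \tag{3}$$

It is invariant to strictly increasing score transformations, and its log range is at most $a\log(1/q)$.

**Theorem 3.** Fix $\alpha\in(0,1)$, and let $q\to0$ with $\log(1/q)=o(n)$. For any sequence $W\ge1$, every policy fitted to (3) satisfies $P(T_q)\to\alpha$.

Raising $\log(1/u)$ by a small $\varepsilon$ costs about $\varepsilon$ in $K$. It saves $a\varepsilon$ on each sample outside $T_q$. These effects balance when the mass outside $T_q$ is $1/a$. The proof realizes the shift through rare mutations, which need no memory.

### 3.5 WHAT LIMITED MEMORY CAN RECORD

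**Proposition 4.** Let $s_0,\dots,s_b$ be a Markov chain, possibly time-inhomogeneous, with $s_0$ fixed and at most $W$ states at each time. Let $G$ be a function of $s_b$ with variance $\sigma^2$. Put $g_t=\mathbb E[G\mid s_t]$ and $\Delta_t=g_t-g_{t-1}$. Then

$$\sum_{t=1}^b\mathbb E|\Delta_t|\le2^{1/6}(bW)^{1/3}\sigma. \tag{4}$$

*Proof.* Put $p_{t,s}=\Pr(s_{t-1}=s)$ and $e_{t,s}=\mathbb E[|\Delta_t|\mid s_{t-1}=s]$. Martingale increments are orthogonal, so $\sum_{t,s}p_{t,s}e_{t,s}^2\le\sigma^2$.

Run an independent copy of the chain, marked by primes, and condition on both states at time $t-1$. If they differ, Jensen's inequality bounds the conditional mean of $|g_t-g_t'|$ below by $|g_{t-1}-g'_{t-1}|$. If both equal $s$, the previous difference is zero, and Jensen's inequality bounds the conditional mean of $|\Delta_t-\Delta_t'|$ below by $e_{t,s}$. Hence

$$\mathbb E|g_t-g_t'|-\mathbb E|g_{t-1}-g_{t-1}'|\ge\sum_sp_{t,s}^2e_{t,s}.$$

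Summing gives $\sum_{t,s}p_{t,s}^2e_{t,s}\le\mathbb E|G-G'|\le\sqrt2\,\sigma$. Now apply Hölder's inequality to $pe=(pe^2)^{1/3}(p^2e)^{1/3}\cdot1$ over the at most $bW$ pairs $(t,s)$. □

Without a memory restriction, Cauchy–Schwarz gives $\sqrt b\,\sigma$. The bound (4) is much smaller when $b\gg W^2$. Over a block of that length, the memory therefore records almost none of the score's variance.

### 3.6 FINITE-REFERENCE ACCURACY

**Proposition 5.** Replace $u$ by $\widehat u$ in the reward. The conclusions remain true, in probability over the reference, under the following conditions.

- Theorem 1 holds if $m\to\infty$.
- Theorem 2(a) holds if $m\ge\sqrt\lambda$, and Theorem 2(b) holds if $m\ge\lambda$.
- Theorem 3 holds if $mq\to\infty$.

This covers the RC-GFN choice $m=30\lambda$ in Theorem 2. The frozen reward is then constant on a top fraction of order $1/\lambda$. A limited-memory policy nevertheless samples near $\lambda^{-2}$, far beyond the best reference point.

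## 4 NUMERICAL EXAMPLE

Table 1 evaluates the formulas of Theorem 1. It reports limits, and no training experiment was run.

Table 1: Limiting top-$q$ mass at $\lambda=100$, where $\theta\approx2.995$.

| Memory | $q=10^{-1}$ | $q=10^{-2}$ | $q=10^{-3}$ | $q=10^{-4}$ |
|---|---|---|---|---|
| $W\gg\sqrt n$ (declared mass) | 1.00 | 0.63 | 0.10 | 0.01 |
| $W\ll\sqrt n$ | 0.96 | 0.75 | 0.46 | 0.23 |

## 5 DISCUSSION

Squaring raises typical scores at the expense of diversity. Almost all samples fall in a fraction $\lambda^{-1+o(1)}$ of the intended top set. A larger reference or longer optimization of (2) cannot repair this.

Theorem 2 also bounds the cost of a high win rate. Below the memory threshold, any policy with $\mathbb E_Pu\le1/\lambda$ has $K(P)\ge(2-o(1))\log\lambda$. This is twice the divergence needed with unrestricted memory.

The results concern additive scores, left-to-right generation and near-optimal values of (2). The RC-GFN downstream experiments use other landscapes, networks that see the whole partial object, and detailed balance with replay. They report errors in both directions, which we do not claim to explain. The exponent when $W\asymp\sqrt{n/\log\lambda}$ remains open. So does Theorem 3 for intermediate memory sizes when only deterministic updates are allowed.

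## 6 CONCLUSION

On additive landscapes, the quantile delivered by an exponential rank reward depends on the policy's memory. It is $\lambda^{-1+o(1)}$ above $\sqrt{n/\log\lambda}$ states and $\lambda^{-2+o(1)}$ below. A Pareto rank reward makes the limiting top-quantile mass independent of both the landscape and the memory size.

## AI USE STATEMENT

An AI system produced this paper. The proofs have not been independently reviewed or machine-checked.

## A THEORY

### A.1 SETUP

We abbreviate $R(X)$ to $R$. Constants $C$ do not depend on $n$ or $W$.

**Independent sums.** Let $L=L_n\ge1$. Suppose the $\xi_j$ are independent, centered and bounded by a common $o(\sqrt{n/L})$, with total variance $(1+o(1))n$. Lindeberg's theorem gives $\sum_j\xi_j/\sqrt n\Rightarrow\mathcal N(0,1)$. If $L\to\infty$, then for each fixed $z>0$,

$$\Pr\Big(\pm\sum_j\xi_j\ge z\sqrt{nL}\Big)=e^{-(z^2/2+o(1))L}. \tag{5}$$

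This follows from the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998), since the log moment generating function at $y\sqrt{L/n}$ is $(y^2/2+o(1))L$ for each fixed $y$. When $L=o(n)$, these statements apply to $R$ under $\mu$.

**Temperature targets.** Let $\Lambda(\beta)=\log\mathbb E_\mu e^{\beta R}$ and $\Lambda^*(y)=\sup_\beta\{\beta y-\Lambda(\beta)\}$. Since $|\Lambda'''|\le8B^3n$, as $\beta\to0$ we have

$$\Lambda''(\beta)\sim n,\qquad \mathbb E_{P_\beta}R=\Lambda'(\beta)\sim n\beta,\qquad \Lambda(\beta)\sim K(P_\beta)\sim n\beta^2/2. \tag{6}$$

**Log rank.** Put $\ell(y)=-\log\mu(R\ge y)$, so that $\ell(R)=\log(1/u(X))$. Because $\mu(T_q)\le q$, we have $\mathbb E_\mu u^{-\zeta}\le1/(1-\zeta)$ for $\zeta\in(0,1)$. The variational formula for KL gives

$$K(P)\ge\zeta\,\mathbb E_P\ell(R)+\log(1-\zeta). \tag{7}$$

**Drift.** Given $s_{t-1}$, let $\delta_t$ and $v_t$ be the mean and variance of $r_t(X_t)$, and let $k_t$ be the step divergence in (2). Pinsker's inequality gives

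$$\delta_t^2\le2B^2k_t,\qquad |v_t-\sigma_t^2|\le B^2\sqrt{2k_t}+2B^2k_t. \tag{8}$$

The variables $d_t=r_t(X_t)-\delta_t$ are martingale differences with $|d_t|\le2B$ and $\mathbb Ed_t^2\le B^2$. Consequently,

$$\mathbb E_PR^2\le2B^2n+4B^2nK(P). \tag{9}$$

### A.2 LIMITED MEMORY PRESERVES GAUSSIAN NOISE

**Lemma A.1 (Conditional decomposition).** Let $L\ge1$, $W^2L=o(n)$, $P\in\Pi_W$ and $K(P)=O(L)$. There is a σ-field $\mathcal G$ and a decomposition $R=M+\sum_j\xi_j$, where $M=\mathbb E[R\mid\mathcal G]$, with the following properties.

(i) Given $\mathcal G$, the $\xi_j$ are independent and centered. They are bounded by a deterministic $o(\sqrt{n/L})$.

(ii) The variance $V=\sum_j\mathbb E[\xi_j^2\mid\mathcal G]$ satisfies $\mathbb E|V-n|=o(n)$.

(iii) Some $\mathcal G$-measurable $\bar D$ satisfies $\mathbb E(M-\bar D)^2=o(n)$ and $\mathbb E\Lambda^*(\bar D)\le K(P)$.

*Proof.* Choose an integer $b$ and a number $\tau$ with $W^2\ll b\ll\tau^2\ll n/L$. Split the positions into $\lceil n/b\rceil$ consecutive blocks of length at most $b$. Write the score of block $j$ as $S_j=N_j+D_j$, where $N_j$ sums its $d_t$ and $D_j$ sums its $\delta_t$.

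Let $\Sigma$ be generated by the memory states at block boundaries. By the Markov property, the blocks are independent given $\Sigma$. The conditional law of each depends only on its two boundary states.

We first show that three sums of squares are negligible. By (8) and Cauchy–Schwarz,

$$\sum_j\mathbb ED_j^2\le2B^2bK(P)=o(n). \tag{10}$$

Next condition on the initial state of block $j$, and apply Proposition 4 to the centered variable $G=\mathbb E[N_j\mid\Sigma]$. This gives

$$\mathbb EG^2=\mathbb E[GN_j]=\sum_t\mathbb E[\Delta_td_t]\le2B\cdot2^{1/6}(bW)^{1/3}(\mathbb EG^2)^{1/2}.$$

Thus $\mathbb EG^2\le6B^2(bW)^{2/3}$, and

$$\sum_j\mathbb E\big(\mathbb E[N_j\mid\Sigma]\big)^2=O\big(n(W^2/b)^{1/3}\big)=o(n). \tag{11}$$

Put $S_j^>=S_j\mathbb 1\{|S_j|>\tau\}$. Then $(S_j^>)^2\le4D_j^2+16N_j^4/\tau^2$, and Azuma's inequality gives $\mathbb EN_j^4=O(b^2)$. Hence

$$\sum_j\mathbb E(S_j^>)^2=o(n)+O(nb/\tau^2)=o(n). \tag{12}$$

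Let $\mathcal G$ be generated by $\Sigma$ and all the $S_j^>$. Set $M_j=\mathbb E[S_j\mid\mathcal G]$ and $\xi_j=S_j-M_j$. Conditioning on a separate function of each block preserves independence, and $|\xi_j|\le2\tau$. This proves (i).

Given $\Sigma$, let $p_j$ be the probability that $|S_j|>\tau$. Let $e_j$ be the mean of $S_j$ conditional also on $|S_j|\le\tau$, with $e_j=0$ if $p_j=1$. Since $(1-p_j)e_j^2\le((1-p_j)e_j)^2+p_j\tau^2$,

$$\mathbb E[M_j^2\mid\Sigma]=\mathbb E[(S_j^>)^2\mid\Sigma]+(1-p_j)e_j^2\le2\,\mathbb E[(S_j^>)^2\mid\Sigma]+\big(\mathbb E[N_j+D_j-S_j^>\mid\Sigma]\big)^2.$$

By (10)–(12),

$$\sum_j\mathbb EM_j^2=o(n). \tag{13}$$

The variables $N_j^2-\sum_{t\text{ in block }j}v_t$ are martingale differences with second moments $O(b^2)$. Their sum has $L^2$ norm $O(\sqrt{nb})=o(n)$. Also, (8) gives $\mathbb E|\sum_tv_t-n|=O(\sqrt{nL}+L)=o(n)$. With (10) and Cauchy–Schwarz, these bounds give $\mathbb E|\sum_jS_j^2-n|=o(n)$. Since $V=\mathbb E[\sum_jS_j^2\mid\mathcal G]-\sum_jM_j^2$, (ii) follows from (13).

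For (iii), take $D=\sum_t\delta_t$ and $\bar D=\mathbb E[D\mid\Sigma]$. Then

$$M-\bar D=\sum_j\big(M_j-\mathbb E[M_j\mid\Sigma]\big)+\sum_j\mathbb E[N_j\mid\Sigma].$$

The first sum has independent centered terms given $\Sigma$. The second has martingale differences along the boundary states. By (13) and (11), each has second moment $o(n)$.

Finally, the variational formula at each step gives $\sum_tk_t\ge\beta D-\Lambda(\beta)$ for every β on every trajectory. Thus $K(P)\ge\mathbb E\Lambda^*(D)\ge\mathbb E\Lambda^*(\bar D)$ by Jensen's inequality. □

### A.3 POLICIES WITH A ROUNDED COUNTER

Fix a product law $\nu=\prod_t\nu_t$, a mesh $\rho\in(0,1]$ and a width $w\ge10B'$, where $B'=2B+1$. Put

$$\tilde r_t=\rho\lfloor r_t/\rho\rfloor,\qquad H_t=\sum_{i\le t}\big(\tilde r_i(X_i)-\mathbb E_\nu\tilde r_i\big).$$

Let the memory record $H_t$ until it first leaves $[-w,w]$, and then enter an absorbing state. This memory is deterministic and has at most $2w/\rho+2$ states at each time.

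Any law proportional to $\nu(x)g(s_n)$, with $g\ge0$, is generated by a policy with this memory. The policy gives letter $x_t$ probability proportional to $\nu_t(x_t)\,\mathbb E_\nu[g(s_n)\mid s_{t-1},x_t]$.

**Lemma A.2 (Counter estimates).** Let $E$ be the event that the counter never leaves $[-w,w]$. Then, for $y>0$,

$$\nu(E^c)\le\frac{nB'^2}{w^2},\qquad \nu(E)\ge e^{-9nB'^2/w^2},\qquad \nu\big(|R-\mathbb E_\nu R-H_n|\ge y\big)\le2e^{-2y^2/(n\rho^2)}.$$

*Proof.* The first and third bounds are Kolmogorov's and Hoeffding's inequalities. For the second, take the $C^1$ function $f(y)=(1-y^2/w^2)_+^2$. It satisfies $f''\ge-4/w^2$ almost everywhere and is convex on each half-line $|y|\ge w/\sqrt3$.

Let $\xi$ be centered with $|\xi|\le B'$. If $|y|\ge0.68w$, Jensen's inequality gives $\mathbb Ef(y+\xi)\ge f(y)$. Otherwise $f(y)>1/4$, and

$$\mathbb Ef(y+\xi)\ge f(y)-2B'^2/w^2\ge(1-8B'^2/w^2)f(y).$$

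Since $0\le f\le f(0)=1$ and $f$ vanishes outside $[-w,w]$, iteration gives $\nu(E)\ge(1-8B'^2/w^2)^n\ge e^{-9nB'^2/w^2}$. □

### A.4 PROOF OF THEOREM 1

The central limit theorem gives $u(x)=Q(R(x)/\sqrt n)+o(1)$ uniformly in $x$.

(a) Put $F(z)=\lambda Q(z/\sqrt2)+z^2/2$. Its derivative has the sign of $2\sqrt\pi ze^{z^2/4}-\lambda$, so θ is its unique minimizer. Under $P_{\theta/\sqrt n}$, the standardized score converges to $\mathcal N(\theta,1)$, and (6) gives $J\to F(\theta)$. A fitted policy therefore has $J(P)\le F(\theta)+o(1)$ and $K(P)=O(1)$.

Apply Lemma A.1 with $L=1$. By (9) and part (iii), $\bar D/\sqrt n$ is tight. Take any subsequence on which it converges in law to some $\Theta$. The conditional central limit theorem gives $R/\sqrt n\Rightarrow\Theta+Z$, with $Z$ an independent standard normal. Thus $\mathbb E_Pu\to\mathbb EQ(\Theta/\sqrt2)$.

If $z_n\to z$, then $\Lambda^*(z_n\sqrt n)\ge zz_n-\Lambda(z/\sqrt n)\to z^2/2$. Since $\Lambda^*\ge0$, Skorokhod representation and Fatou's lemma give $\liminf K(P)\ge\mathbb E\Theta^2/2$. Hence $\mathbb EF(\Theta)\le F(\theta)$, which forces $\Theta=\theta$ almost surely. Both claims follow.

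(b) Use the counter with $\nu=\mu$, choosing $w/\sqrt n\to\infty$ and $\rho\to0$ so that $2w/\rho+2\le W$. Define $P'$ by $g=\exp(-\lambda Q(H_n/\sqrt n))$ on $E$ and $g=1$ elsewhere.

Both $g$ and $e^{-\lambda u}$ lie in $[e^{-\lambda},1]$. By Lemma A.2, their difference tends to zero in μ-probability. Bounded convergence gives $D_{\rm KL}(P'\|p^*)\to0$. A fitted policy has $D_{\rm KL}(P\|p^*)\le D_{\rm KL}(P'\|p^*)+o(1)$, so Pinsker's inequality gives ${\rm TV}(P,p^*)\to0$. The mass formula follows because $u$ is asymptotically uniform under $\mu$. □

### A.5 PROOF OF THEOREM 2

Put $L=\log\lambda$, and write $\beta=\vartheta\sqrt{L/n}$ for a constant $\vartheta$.

**Upper bound in (a).** Take $\vartheta>2$. For independent $X\sim P_\beta$ and $Y\sim\mu$,

$$\mathbb Eu(X)=\Pr(R(Y)\ge R(X))\le\mathbb Ee^{\beta(R(Y)-R(X))/2}=e^{2\Lambda(\beta/2)-\Lambda(\beta)}=e^{-(\vartheta^2/4+o(1))L}.$$

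So $\lambda\mathbb Eu\to0$, while $K(P_\beta)\sim\vartheta^2L/2$. Letting $\vartheta\downarrow2$ gives $\inf J\le(2+o(1))L$.

**Upper bound in (b).** Take $\vartheta>\sqrt2$. Let $\omega\to\infty$ slowly enough that $\omega=o(L)$ and $2\omega^2\sqrt{n/L}+2\le W$. Use the counter with $\nu=P_\beta$, $w=\omega\sqrt{n/L}$ and $\rho=1/\omega$. Then $P'=P_\beta(\cdot\mid E)$ belongs to $\Pi_W$.

Lemma A.2 gives $P_\beta(E)=e^{-o(L)}$ and, for all $y>0$,

$$P'\big(|R-\Lambda'(\beta)|\ge w+y\sqrt{nL}\big)\le2e^{-2y^2\omega^2L}/P_\beta(E).$$

Since $w=o(\sqrt{nL})$, integrating this bound gives $\mathbb E_{P'}R\sim\vartheta\sqrt{nL}$. Therefore

$$K(P')=\beta\,\mathbb E_{P'}R-\Lambda(\beta)-\log P_\beta(E)\sim\vartheta^2L/2.$$

For $z\in(\sqrt2,\vartheta)$, the same bound gives $P'(R<z\sqrt{nL})\le e^{-2L}$ for large $n$. With (5), this yields $\lambda\mathbb E_{P'}u\to0$. Letting $\vartheta\downarrow\sqrt2$ gives $\inf J\le(1+o(1))L$.

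**Lower bounds.** A fitted policy has $J(P)=O(L)$. Fix $z\in(0,\sqrt2)$. By (5),

$$c(x)\ge e^{(1-z^2/2+o(1))L}\quad\text{whenever }R(x)\le z\sqrt{nL}. \tag{14}$$

Markov's inequality gives

$$P(R\le z\sqrt{nL})\le e^{-(1-z^2/2+o(1))L}. \tag{15}$$

Letting $z\uparrow\sqrt2$ and using (5), we get $\ell(R)/L\ge1-o_P(1)$. This is the bound needed in (b).

In (a), apply Lemma A.1 and fix $z\in(0,1)$. Suppose that $\Pr(M\le2z\sqrt{nL})$ is bounded away from zero along a subsequence. By (ii), this remains true after intersection with $\{|V/n-1|\le\varepsilon_n\}$ for some $\varepsilon_n\to0$. On that intersection, (5) gives

$$P(R\le z\sqrt{nL}\mid\mathcal G)\ge P\Big(\sum_j\xi_j\le-z\sqrt{nL}\;\Big|\;\mathcal G\Big)\ge e^{-(z^2/2+o(1))L}.$$

The error is uniform because (5) holds for every sequence of admissible arrays. This contradicts (15), as $z^2/2<1-z^2/2$.

Hence $M/\sqrt{nL}\ge2-o_P(1)$. The same holds for $R$, since $\mathbb E(R-M)^2=\mathbb EV=O(n)$. By (5), $\ell(R)/L\ge2-o_P(1)$.

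**Conclusion.** In both cases $\ell(R)/L$ is nonnegative and at least $\gamma-o_P(1)$. By (7) with $\zeta\uparrow1$ and the upper bounds, its mean is at most $\gamma+o(1)$. It therefore converges to γ in mean and in probability. A second use of (7) gives $J(P)\ge(\gamma-o(1))L$. □

### A.6 PROOF OF THEOREM 3

Put $L=\log(1/q)$, $\beta=\sqrt{2L/n}$ and $\phi(y)=(L-\ell(y))_+$. Then $c=a\phi(R)$ and $T_q=\{\ell(R)\ge L\}$.

**Lemma A.3 (Regularity of log rank).**

(i) For all real $y,y'$, we have $|\phi(y')-\phi(y)|\le C(1+\beta|y'-y|)$.

(ii) If $y/(n\beta)\to1$ and $\beta(y'-y)\to\varepsilon\in\mathbb R$, then $\ell(y')-\ell(y)\to\varepsilon$.

*Proof.* For $0\le y\le2n\beta$, choose $h$ with $\Lambda'(h)=y$. By (6), $(\Lambda^*)'(y)=h=(1+o(1))y/n$ uniformly. Exponential tilting gives

$$\mu(R\ge y)=e^{-\Lambda^*(y)}\,\mathbb E_{P_h}\big[e^{-h(R-y)};R\ge y\big].$$

Put $\Psi(z)=e^{z^2/2}Q(z)$. For $z\ge0$, we have $\Psi(z)\asymp1/(1+z)$ and $|(\log\Psi)'(z)|\le C/(1+z)$. The integrand above has total variation at most 2 as a function of $R$. By the Berry–Esseen theorem, its expectation is $\Psi(h\sqrt{\Lambda''(h)})+O(n^{-1/2})$. Since $y=o(n)$, we obtain, uniformly on this range,

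$$\ell(y)=\Lambda^*(y)-\log\Psi(y/\sqrt n)+o(1).$$

The first two terms together have derivative $(1+o(1))y/n+O(n^{-1/2})$, and $n^{-1/2}=o(\beta)$. This proves (ii), and (i) on $[0,2n\beta]$. To extend (i), note that $\phi=0$ on $[2n\beta,\infty)$ for large $n$, and that $0\le\ell\le\ell(0)=O(1)$ on $(-\infty,0]$. □

**Step 1: location.** Under $P_{(1+\varepsilon)\beta}$ with $\varepsilon>0$, the cost $c$ is at most $aL$ and vanishes with probability tending to one. By (6), $\inf J\le(1+o(1))L$. For a fitted $P$, (7) then gives $\mathbb E[\ell(R)+a\phi(R)]\le L+o(L)$. Equivalently,

$$\mathbb E\big[(\ell(R)-L)_++(a-1)(L-\ell(R))_+\big]=o(L).$$

Thus $\ell(R)/L\to1$ in probability, and (5) gives $R/(n\beta)\to1$ in probability. By (9), $\mathbb ER^2=O(nL)$, so also $\mathbb ER/(n\beta)\to1$.

**Step 2: mutation.** Fix $\varepsilon\ne0$. Put $\chi={\rm sign}(\varepsilon)/B$ and $\eta=|\varepsilon|B/(n\beta)\to0$. Run $P$, but independently replace each output letter, with probability η, by a draw from $(1+\chi r_t)\mu_0$. Update the memory using the original letter.

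The joint law of the output letter and the next state still depends only on the time and the current state. This defines $P'\in\Pi_W$, whose memory process has the same law as that of $P$. Let $R'$ be its score.

Fix a step and a state, and let $f$ be the density of $P_t(\cdot\mid s)$ with respect to $\mu_0$. Put $f_y=(1-y)f+y(1+\chi r_t)$ for $0<y<1$. Using $\log f_y\le f_y-1$, $1+\chi r_t\ge0$ and $\mathbb E_{\mu_0}f_y\log f_y\ge0$, we get

$$\frac d{dy}\mathbb E_{\mu_0}f_y\log f_y=\frac{\mathbb E_{\mu_0}[(1+\chi r_t-f_y)\log f_y]}{1-y}\le\frac{\chi\,\mathbb E_{\mu_0}[r_tf_y]}{1-y}=\chi\delta_t+\frac{y\chi^2\sigma_t^2}{1-y}.$$

Letters with $f_y=0$ contribute nothing. Integrating to $\eta\le1/2$, averaging over states and summing over $t$ gives

$$K(P')-K(P)\le\eta\chi\,\mathbb ER+\eta^2\chi^2n=\varepsilon+o(1).$$

Given the original sequence, $R'-R$ has mean $\varepsilon/\beta-\eta R$ and variance at most $4B^2\eta n$. Hence

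$$\mathbb E\big(\beta(R'-R)-\varepsilon\big)^2=O(L/n)+O(\beta)\to0.$$

By Lemma A.3, $\ell(R')-\ell(R)\to\varepsilon$ in probability, and $\phi(R')-\phi(R)$ is uniformly integrable. Since $P$ is fitted,

$$-o(1)\le\varepsilon+a\,\mathbb E\big[(L-\ell(R)-\varepsilon)_+-(L-\ell(R))_+\big].$$

Apply this with both signs. For each $\varepsilon>0$, it gives

$$P\big(\ell(R)\le L-\varepsilon\big)\le1/a+o(1),\qquad P\big(\ell(R)<L+\varepsilon\big)\ge1/a-o(1). \tag{16}$$

**Step 3: no mass accumulates at the boundary.** Let $k=\lceil\beta^{-2}\rceil$, so that $k\to\infty$ and $k=o(n)$. Let $P''\in\Pi_W$ follow $P$ for $n-k$ steps and then draw letters from the marginals $P_{\beta,t}$ of $P_\beta$. Couple the two policies on this prefix. Let $S$ and $S''$ be their scores on the last $k$ positions, and put

$$\kappa=\sum_{t>n-k}\mathbb E\,D_{\rm KL}\big(P_t(\cdot\mid s_{t-1})\,\|\,P_{\beta,t}\big).$$

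Then $D_{\rm KL}(P\|P'')\le\kappa$ and $K(P)-K(P'')=\kappa+\beta\,\mathbb E(S-S'')$.

The argument for (9), with $P_\beta$ in place of μ, gives $\mathbb E(S-\mathbb ES'')^2\le2B^2k+4B^2k\kappa$. So $\beta\,\mathbb E|S-S''|\le C\sqrt{1+\kappa}$. By Lemma A.3(i),

$$-o(1)\le J(P'')-J(P)\le-\kappa+C\sqrt{1+\kappa},$$

and therefore $\kappa=O(1)$.

Let $A=\{|\ell(R)-L|\le\varepsilon\}$. By (5), Lemma A.3(ii) and monotonicity of $\ell$, this event confines $R$ to an interval of length at most $3\varepsilon/\beta$ for large $n$. The sum $S''$ is independent of the prefix and has variance at least $k/(2B^2)$ for large $n$. The Berry–Esseen theorem gives $P''(A)\le C\varepsilon+o(1)$, with $C$ independent of ε. Data processing gives

$$P(A)\le\frac{\kappa+\log2}{\log(1/P''(A))}.$$

Thus $\lim_{\varepsilon\downarrow0}\limsup_nP(A)=0$. Combining this with (16) gives $P(T_q)\to1-1/a=\alpha$. □

### A.7 PROOF OF PROPOSITION 5

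By the quantile transform, we may write $\widehat u=G_m(u)$, where $G_m$ is the empirical distribution function of $m$ iid uniform variables. This representation allows ties.

For Theorem 1, $\sup_y|G_m(y)-y|\to0$ in probability. For Theorem 3, $G_m(y)/y$ is a reverse martingale (Shorack & Wellner, 1986), so the maximal inequality gives

$$\Pr\Big(\sup_{y\ge q}|G_m(y)/y-1|>\varepsilon\Big)\le\frac1{mq\varepsilon^2}.$$

Also $G_m(y)\le G_m(q)$ for $y<q$. In both cases the cost $c$ changes by a uniform $o_P(1)$. A policy fitted to the frozen reward is thus within $o_P(1)$ of optimal for the population reward.

The proof of Theorem 2 uses the nonnegative cost only through (14) and through $\mathbb Ec\to0$ for its comparison policies. The second property holds in probability because $\widehat u$ is unbiased. For the first, the number of reference scores at least $z\sqrt{nL}$ is binomial with mean $me^{-(z^2/2+o(1))L}$. This mean diverges for all $z<1$ when $m\ge\sqrt\lambda$, and for all $z<\sqrt2$ when $m\ge\lambda$. These are the ranges used in (a) and (b). Chebyshev's inequality gives (14) with probability tending to one.

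Every subsequence has a further subsequence along which these properties hold almost surely, simultaneously for rational $z$ and $\vartheta$. The proofs above then apply to each such sequence of references. □
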